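\documentclass[preprint]{elsarticle}

\usepackage{amsfonts,mathtools,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\given{\,|\,}

\begin{document}

\begin{frontmatter}

\title{A two-state proof of the exactness theorem for decentralised possibilistic inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sensor network can reproduce the centralised possibilistic posterior if its nodes discount the prior and the Markov transition before running a consensus algorithm. Houssineau, Cai, Uney and Delande determined the weights for which this happens, and proved necessity by matching coefficients in a polynomial identity whose degree grows with the number of sensors. We give a simpler proof based on a model with two states. Prediction in this model is a minimum of two numbers, and the conditions on the discounting weights follow from comparing three sums term by term. The proof applies to every state space with at least two elements. It also covers vanishing weights, for which the original statement needs a small qualification.
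\end{abstract}

\begin{keyword}
Possibility theory \sep decentralised fusion \sep consensus
\end{keyword}

\end{frontmatter}

\section{Introduction}

The nodes of a sensor network usually have a prior and a dynamical model in common, so that multiplying their posteriors counts the same information several times. A classical remedy in the linear-Gaussian case is the federated filter \cite{Carlson1990}, which hands each node a fraction of the common information. Houssineau, Cai, Uney and Delande \cite{Houssineau2022} showed that possibility theory allows such sharing on an arbitrary state space. Their main result, \cite[Theorem~1]{Houssineau2022}, states that consensus recovers the centralised posterior if and only if each node takes the same fraction of the prior as of the transition, these fractions sum to one, and the consensus weights become uniform in the limit.

The method was first applied to the possibilistic Bernoulli filter \cite{Ristic2020}, and has since been adapted to multiple targets \cite{Cai2024} and to limited fields of view \cite{Houssineau2024}. To our knowledge, the only available proof of the equivalence is the one in \cite[Appendix~A]{Houssineau2022}. Sufficiency is a short calculation there, and most of the effort goes into showing that the discounting weights are forced. A Gaussian model gives a rational identity in two precisions, which is turned into a polynomial identity of degree $n+2$ for $n$ sensors. Three coefficients are extracted, a double sum is rearranged, and the resulting relations are assembled into a vanishing sum of squares.

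This article makes two contributions:
\begin{enumerate}[wide,nosep]
\item Necessity is proved with a two-state model, using only the fact that two equal sums with ordered terms must agree term by term. No Gaussian calculation, polynomial expansion or external result is needed.
\item The same argument gives necessity on each state space with at least two elements and, since it never divides by a weight, it settles the case of vanishing weights.
\end{enumerate}
We keep from \cite{Houssineau2022} the calculation for sufficiency, as well as the plan of varying the likelihoods to identify the consensus weights before varying the prior and the transition. Taking logarithms to pass from maxima of products to minima of sums is standard, as in min-sum message passing \cite{Ruozzi2013}. What is new is the choice of test model and the comparison that concludes the proof.

Section~\ref{sec:review} fixes the notation, Section~\ref{sec:main} presents the algorithm and the theorem, and Section~\ref{sec:conclusion} concludes. Proofs are collected in Appendix~A.

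\section{Review of possibilistic inference}
\label{sec:review}

A \emph{possibility function} (p.f.) on a set $S$ is a function $f : S \to [0,1]$ with supremum $1$. The symbol $\propto$ indicates that the right-hand side is to be divided by its supremum; two proportional p.f.s are therefore equal. With the convention $0^0=1$, the \emph{discounted} function $f^w$ is a p.f.\ for every $w \geq 0$.

A \emph{model} on $S$ consists of a prior p.f.\ $f$, a Markov transition $g$, meaning that $g(\cdot \given x')$ is a p.f.\ on $S$ for each $x' \in S$, and observations $y_i$ with likelihoods $h_i(x) = h^{(i)}(y_i \given x)$, for $i \in \mathcal{V} = \{1,\dots,n\}$. Here $h^{(i)}(\cdot \given x)$ is a p.f.\ on the observation space of sensor $i$. Every function $h_i : S \to [0,1]$ arises in this way: it suffices to give the sensor a second outcome which has possibility $1$ at all states. The centralised posterior is
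\begin{equation}
\label{eq:central}
f(x \given y_{1:n}) \propto p(x) \prod_{i \in \mathcal{V}} h_i(x),
\qquad
p(x) = \sup_{x' \in S} g(x \given x') f(x').
\end{equation}
As usual for conditioning, the observations are required to have positive possibility, i.e.\ $g(x \given x') f(x') \prod_i h_i(x) > 0$ for some $x$ and $x'$. All the normalisations below are then well defined.

\section{Exactness of decentralised possibilistic inference}
\label{sec:main}

The algorithm of \cite{Houssineau2022} is specified by weights $\omega_i, \varpi_i \geq 0$, $i \in \mathcal{V}$, and by a non-negative $n \times n$ matrix $\Gamma$ whose off-diagonal entries vanish outside the edges of the communication graph. Node $i$ discounts the prior by $\omega_i$ and the transition by $\varpi_i$, and uses its own observation to form
\[
f^{(i,0)}(x) \propto h_i(x) p_i(x),
\qquad
p_i(x) = \sup_{x' \in S} g(x \given x')^{\varpi_i} f(x')^{\omega_i}.
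\]
At iteration $l \geq 1$, node $j$ computes
\[
f^{(j,l)} \propto \prod_{i \in \mathcal{V}} \big( f^{(i,l-1)} \big)^{\Gamma_{i,j}},
\qquad\text{that is,}\qquad
f^{(j,l)} \propto \prod_{i \in \mathcal{V}} (h_i p_i)^{(\Gamma^l)_{i,j}}.
\]
As in \cite{Houssineau2022}, the powers $\Gamma^l$ are taken to converge to a matrix $\Gamma^*$, and the asymptotic posterior at node $j$ is
\begin{equation}
\label{eq:limit}
f^{(j,\infty)} \propto \prod_{i \in \mathcal{V}} (h_i p_i)^{\Gamma^*_{i,j}}.
\end{equation}
The algorithm is \emph{asymptotically exact} on $S$ if $f^{(j,\infty)} = f(\cdot \given y_{1:n})^{1/n}$ for every node $j$ and every model on $S$. The two conditions given in \cite{Houssineau2022} are:
\begin{enumerate}[nosep,leftmargin=3em]
\item[A1] The weights $\omega_i$ sum to $1$, and $\omega_i = \varpi_i$ at every node.
\item[A2] Every entry of $\Gamma^*$ equals $1/n$.
\end{enumerate}
The proof of necessity in \cite{Houssineau2022} divides by $\omega_i$ and $\varpi_i$, and so treats them as positive. Some proviso of this kind is needed, because a node with $\varpi_i = 0$ forgets its prior whatever the value of $\omega_i$.

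\begin{example}
Let $n=2$, $(\omega_1,\omega_2) = (1,1)$, $(\varpi_1,\varpi_2) = (1,0)$, and let all the entries of $\Gamma$ be $1/2$. Then $p_1 = p$ and $p_2 = 1$ in every model, so that $f^{(j,\infty)} \propto (p h_1 h_2)^{1/2}$. The algorithm is asymptotically exact although A1 fails.
\end{example}

To cover all non-negative weights, we leave $\omega_i$ free where it has no effect:
\begin{enumerate}[nosep,leftmargin=3em]
\item[A1$'$] The weights $\varpi_i$ sum to $1$, and $\omega_i = \varpi_i$ at every node with $\varpi_i > 0$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Let $n \geq 1$ and let $S$ be any set with at least two elements. The algorithm is asymptotically exact on $S$ if and only if \textup{A1$'$} and \textup{A2} hold.
\end{theorem}

This contains \cite[Theorem~1]{Houssineau2022}. Indeed, A1 always implies A1$'$, and the two conditions are identical unless some node has $\varpi_i = 0 < \omega_i$; in particular they are identical for positive weights. They are also equivalent if the $\omega_i$ are understood from the outset to sum to $1$, since under A1$'$ the nodes with $\varpi_i > 0$ already use up this total. Excluding a one-element set $S$ costs nothing, as such a set carries a single p.f.\ and every algorithm is exact on it.

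The test models in the proof only distinguish one state from all the others. In the language of the Bernoulli filter \cite{Ristic2020}, they describe a target that is either absent or present. A present target has either just been born, which involves the transition alone, or survived, which also involves the prior. Prediction retains the more credible explanation, and a node that discounts the prior and the transition differently switches between the two at the wrong point. These models are strictly positive, so the proof does not exploit indicator functions.

The proof uses nothing about $\Gamma^*$ beyond the non-negativity of its entries. Replacing it by $\Gamma^L$ gives the following statement, in which $L=1$ corresponds to the result of \cite{Houssineau2022} for complete graphs.

\begin{corollary}
Let $S$ have at least two elements and let $L \geq 1$. Then $f^{(j,L)} = f(\cdot \given y_{1:n})^{1/n}$ for every node and every model if and only if \textup{A1$'$} holds and every entry of $\Gamma^L$ equals $1/n$.
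\end{corollary}

We end with two complements, neither of which is used to prove Theorem~\ref{thm:main}.

\begin{remark}
\label{rem:limit}
The theorem remains true if exactness is defined as pointwise convergence of $f^{(j,l)}$ to $f(\cdot \given y_{1:n})^{1/n}$. The existence of $\Gamma^*$ then becomes part of A2 and need not be assumed.
\end{remark}

\begin{remark}
\label{rem:Gaussian}
For positive weights, exactness for the linear-Gaussian models on $\mathbb{R}$ already forces A1 and A2. These are the models used in \cite{Houssineau2022}, and the polynomial expansion can be avoided for them as well.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The weights that make decentralised possibilistic inference exact are already determined by the problem of deciding whether a target is present. Varying the likelihoods identifies the consensus weights, and three choices of prior and transition identify the discounting weights. This gives a short proof of the theorem of \cite{Houssineau2022} for any number of sensors and any non-trivial state space.

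\appendix

\section{Theory}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Sufficient conditions}
Under A1$'$ we have $p_i = p^{\varpi_i}$: if $\varpi_i > 0$, the common power $\omega_i = \varpi_i$ commutes with the supremum, and if $\varpi_i = 0$, both sides equal $1$. Hence $\prod_i p_i = p$, and A2 turns \eqref{eq:limit} into $f^{(j,\infty)} \propto (p \prod_i h_i)^{1/n}$. By \eqref{eq:central}, this p.f.\ is $f(\cdot \given y_{1:n})^{1/n}$.

\paragraph{Necessary conditions}
Fix a state $a \in S$ and numbers $r,s,t,u_1,\dots,u_n \geq 0$. Define a model by $f(a) = g(a \given \cdot) = h_i(a) = 1$ and, for all $x, x' \neq a$,
\[
g(x \given x') = e^{-r}, \qquad f(x') = e^{-s}, \qquad g(x \given a) = e^{-t}, \qquad h_i(x) = e^{-u_i}.
\]
The products in \eqref{eq:central} and \eqref{eq:limit} are at most $1$ and equal $1$ at $a$, so they are already normalised. A state $x \neq a$ is reached either from $a$ or from some $x' \neq a$, so that
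\[
-\log p(x) = \min\{t,\, r+s\},
\qquad
-\log p_i(x) = \min\{t\varpi_i,\, r\varpi_i + s\omega_i\}.
\]
After taking logarithms, exactness at node $j$ and state $x$ reads
\begin{equation}
\label{eq:key}
\sum_{i \in \mathcal{V}} n\Gamma^*_{i,j} \big( u_i + \min\{t\varpi_i,\, r\varpi_i + s\omega_i\} \big)
= \sum_{i \in \mathcal{V}} u_i + \min\{t,\, r+s\}.
\end{equation}
For $t=0$ all the minima vanish and, the $u_i$ being arbitrary, we obtain $n\Gamma^*_{i,j} = 1$. This is A2. Now set every $u_i$ to $0$ and take $(r,s,t) = (1,0,1)$, $(0,1,1)$ and $(0,1,2)$ in turn:
\[
\sum_{i \in \mathcal{V}} \varpi_i = 1,
\qquad
\sum_{i \in \mathcal{V}} \min\{\varpi_i, \omega_i\} = 1,
\qquad
\sum_{i \in \mathcal{V}} \min\{2\varpi_i, \omega_i\} = 1.
\]
Each term of the middle sum is at most the corresponding term of either of the other two, so the three sums agree term by term. Thus $\varpi_i = \min\{2\varpi_i, \omega_i\}$, which forces $\omega_i = \varpi_i$ when $\varpi_i > 0$. Together with the first sum, this is A1$'$. \qed

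\subsection{Remarks in Section~\ref{sec:main}}

\begin{proof}[Proof of Remark~\ref{rem:limit}]
It is enough to show that exactness in the new sense implies A2, and that A2 implies $f^{(j,l)} \to f^{(j,\infty)}$. For the first claim, take the model above with $t=0$, $u_i = 1$ and $u_k = 0$ for $k \neq i$. For $x \neq a$, the quantity $f^{(j,l)}(x) = \exp(-(\Gamma^l)_{i,j})$ must tend to $e^{-1/n}$, which gives A2. For the second, let $q = \prod_i (h_i p_i)^{1/n}$ in an arbitrary model and let $\epsilon \in (0,1)$. Under A2, for all large $l$,
\[
q^{1+\epsilon} \leq \prod_{i \in \mathcal{V}} (h_i p_i)^{(\Gamma^l)_{i,j}} \leq q^{1-\epsilon}.
\]
Since $z^{1 \pm \epsilon} \to z$ uniformly on $[0,1]$ as $\epsilon \to 0$, the product converges uniformly to $q$. Its supremum therefore tends to $\sup q > 0$, and $f^{(j,l)} \to f^{(j,\infty)}$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:Gaussian}]
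Write $\overline{\mathrm{N}}(x;\mu,v) = \exp(-(x-\mu)^2/(2v))$. For $s \in (0,1)$ and $u_i > 0$, take $f(x) = \overline{\mathrm{N}}(x;0,s)$, $g(x \given x') = \overline{\mathrm{N}}(x;x',1-s)$ and $h_i(x) = \overline{\mathrm{N}}(0;x,1/u_i)$. Completing the square gives $p(x) = \overline{\mathrm{N}}(x;0,1)$ and $p_i(x) = \overline{\mathrm{N}}(x;0,v_i(s))$, with $v_i(s) = s/\omega_i + (1-s)/\varpi_i$. Exactness thus reads
\[
\sum_{i \in \mathcal{V}} n\Gamma^*_{i,j} \big( u_i + 1/v_i(s) \big) = \sum_{i \in \mathcal{V}} u_i + 1.
\]
Varying the $u_i$ gives A2 and leaves $\sum_i 1/v_i(s) = 1$ on $(0,1)$. Each function $1/v_i$ is convex, and strictly so unless $\omega_i = \varpi_i$. As their sum is constant, $\omega_i = \varpi_i$ for all $i$, and the identity becomes $\sum_i \omega_i = 1$.
\end{proof}

\end{document}
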